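# A Trust Region Algorithm Model With Radius Bounded Below for Quasi-Newton Minimization of Nonsmooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The BFGS update and Shor's r-algorithm work well on nonsmooth functions, but no complexity bound covering all convex functions seems to be known for either. We prove such bounds after replacing the line search by a nonmonotone trust region step whose radius, measured in the current metric, never decreases. The method uses one subgradient per iteration and no bundle, aggregation or restart. Let the objective be any finite convex function on $R^n$ with a minimizer within a known distance $R$ of the starting point. If the sized BFGS, DFP or SR1 correction, or Shor's correction, is relaxed by an explicit factor $O(1/n)$, the best value converges linearly, and $O(n^2\ln(1/\varepsilon))$ iterations give relative accuracy $\varepsilon$. If the function is also $L$-Lipschitzian, the same corrections can be applied in full at randomly chosen iterations. Then $O(n^4\ln^4(8LR/\varepsilon))$ iterations give absolute accuracy $\varepsilon$ with probability at least $1/2$.

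**Keywords** Nonsmooth optimization; trust region algorithm; BFGS update; r-algorithm; linear convergence.

## 1 Introduction

We study the problem

$$(P)\qquad \min_{x\in R^n} f(x), \tag{1.1}$$

where $f:R^n\to R$ is convex, and only its value and one subgradient can be computed at each point.

Qi and Sun [2] gave a trust region theory for locally Lipschitzian functions. Zhou, Zhang and Sun [1], following Jiang et al. [3], added a lower bound on the radius after successful steps and showed that all accumulation points are critical. In [1] the model matrices are bounded, and all information about the kinks must be supplied through an iteration function. A model built from one subgradient is not enough for the classical algorithm [4].

In practice, an unbounded quasi-Newton matrix seems to learn this information by itself. Lewis and Overton [5] observed linear convergence of BFGS on many nonsmooth problems and asked for an explanation. Shor's r-algorithm [6] raises the same question. The known theorems for BFGS treat special functions [5, 7, 8] or assume a certain behaviour of the matrices [9]. Recent examples show that unmodified BFGS can fail on convex functions [10] and that its linear rate can be arbitrarily slow [11]. The rate of the r-algorithm is hard to analyze even on quadratics [12]. General convergence theorems have been obtained by adding bundles, aggregation or gradient sampling [13, 14], and it is then those devices that force convergence. Guo and Lewis [15] asked what the updates achieve on their own, without a line search. They recalled the often noted resemblance to the ellipsoid method [16].

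This paper shows that a lower bound on the radius turns the resemblance into a complexity theorem. For a positive definite matrix $B_k$ write

$$\|v\|_k=(v^TB_kv)^{1/2},\qquad \|g\|_k^*=(g^TB_k^{-1}g)^{1/2}.$$

The symbol $\|\cdot\|$ denotes the Euclidean norm.

**Algorithm VTR.** Choose $x_0$, $g_0\in\partial f(x_0)$, $\Delta_{\min}>0$, $0<\omega\le 1/8$ and $1\le c\le\sqrt2$. Put $B_0=I$ and $\Delta_0=\Delta_{\min}$. Stop whenever a zero subgradient is found. Iteration $k$ solves

$$(SP)\qquad \min_{\|d\|_k\le\Delta_k} f(x_k)+g_k^Td,\qquad\text{that is,}\qquad d_k=-\Delta_k\frac{B_k^{-1}g_k}{\|g_k\|_k^*}. \tag{1.2}$$

Put $x_{k+1}=x_k+d_k$, take any $g_{k+1}\in\partial f(x_{k+1})$, and compute

$$y_k=g_{k+1}-g_k,\qquad r_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}. \tag{1.3}$$

- If $r_k>1-\omega$, the iteration is *successful*. Put $B_{k+1}=B_k$ and $\Delta_{k+1}=\Delta_k$.
- Otherwise it is *unsuccessful*. Obtain $B_{k+1}\succ0$ from an update rule and put $\Delta_{k+1}=c\Delta_k$.

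By convexity, $r_k$ is a lower bound for the usual ratio of actual to predicted reduction. Every step is taken, and the output is the best iterate. Since the radius never decreases, only the matrix update can shrink the trust region.

The updates of interest are the classical ones. At an unsuccessful iteration $y_k^Td_k>0$. Let

$$u_k=\frac{B_kd_k}{\Delta_k},\qquad v_k=\frac{\Delta_k\,y_k}{y_k^Td_k},$$

$$C_k=2v_kv_k^T-u_ku_k^T+\theta\,(v_k-u_k)(v_k-u_k)^T,\qquad 0\le\theta\le2. \tag{1.4}$$

Let $\lambda_k=y_k^Td_k/(2d_k^TB_kd_k)$, which is half the sizing factor of Oren and Luenberger [17]. Then $\lambda_k(B_k+C_k)$ is exactly the Broyden class update of $\lambda_kB_k$ with the true secant pair $(d_k,y_k)$. It is BFGS for $\theta=0$, DFP for $\theta=1$ and SR1 for $\theta=2$. Shor's update with dilation coefficient $\alpha>1$ is

$$B_{k+1}=B_k+(\alpha^2-1)\frac{y_ky_k^T}{(\|y_k\|_k^*)^2}. \tag{1.5}$$

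Suppose that a minimizer lies within a known distance $R$ of $x_0$. With explicit parameter choices we prove two results.

1. **Relaxed updates** (Theorem 4.2). Take $B_{k+1}=B_k+\tau_kC_k$ with $\tau_k=O(1/n)$, or (1.5) with $\alpha^2=1+\Theta(1/n)$. The best value then converges linearly, at a rate that depends on $n$ and $\omega$ but not on $f$. The complexity has the same order as that of the ellipsoid method.
2. **Full updates** (Theorem 4.3). If $f$ is Lipschitzian, take $B_{k+1}=B_k+C_k$, or (1.5) with a fixed $\alpha\ge\sqrt2$, at a small random fraction of the iterations. With probability at least $1/2$, the number of iterations needed is polynomial in $n$ and in the number of digits required.

As far as we know, these are the first bounds of this kind for the BFGS update or the r-algorithm update on general convex functions. They do not apply to BFGS with an Armijo–Wolfe line search, and they do not improve on the best cutting plane bounds. Our constants are very large, and we make no claim of practical efficiency.

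Several ingredients come from earlier work. Balancing a subgradient step against a dilation along that subgradient is Shor's route to the ellipsoid method [6], generalized by Rodomanov and Nesterov [18]. Stetsyuk [19] used volume arguments for dilations along differences of normalized subgradients. Comparing trace and determinant is Powell's technique [20]. Occasional large rescalings between many first-order steps occur in [21]. The additional observation used here is that a secant correction can be paid for by the two steps adjacent to it, and that it suffices to pay in expectation.

## 2 Basic assumptions

The update rule may be random. We write $E_k$ for the expectation conditional on everything computed up to and including $g_{k+1}$. Subgradients may be selected by any measurable rule that depends on the past. Put

$$\hat g_k=\frac{g_k}{\|g_k\|_k^*},\qquad \hat h_k=\frac{g_{k+1}}{\|g_{k+1}\|_k^*},\qquad G_k=\hat g_k\hat g_k^T+\hat h_k\hat h_k^T.$$

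**A1.** The function $f:R^n\to R$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$, where $R>0$.

**A2.** There is $\kappa\in(0,1/16]$ such that, at each unsuccessful iteration,

$$E_k[B_{k+1}]\preceq B_k+\kappa G_k .$$

**A3.** At each unsuccessful iteration, $B_{k+1}\succeq\frac12B_k$ with conditional probability at least $3/4$.

**A4.** The rule is deterministic, and there is $K\ge2$ with $512\kappa^2K\le1$ such that, at each unsuccessful iteration,

$$\det B_{k+1}\ge e^{4n/K}\det B_k .$$

Assumptions A2–A4 concern only the update rule, and Section 4 verifies them where they are used. No bound on $\|B_k\|$ is assumed. We write $f^*=f(x^*)$ and

$$F(\rho)=\max\{f(x):\|x-x^*\|\le\rho\}.$$

Convexity gives

$$F(\rho)-f^*\le\frac{\rho}{R}\,\big(F(R)-f^*\big)\qquad(0\le\rho\le R). \tag{2.1}$$

## 3 The convergence of Algorithm VTR

Fix $\rho>0$. For $g_k\ne0$ define

$$e_k=x_k-x^*,\qquad a_k=\hat g_k^Te_k,$$

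$$P_k=\|e_k\|_k^2+\frac{\rho^2}{n}\operatorname{tr}B_k,\qquad V_k=P_k-\frac12\Delta_ka_k+\frac18\Delta_k^2 .$$

By the arithmetic-geometric mean inequality,

$$P_k\ge\rho^2(\det B_k)^{1/n}. \tag{3.1}$$

Let $s_k$ and $m_k$ be the numbers of successful and unsuccessful iterations among $0,\dots,k-1$. We begin with two lemmas.

**Lemma 3.1** Suppose that A1 holds and $f(x_k)>F(\rho)$. Then

(i) $g_k^Te_k\ge f(x_k)-f^*>0$ and $g_k^Te_k\ge\rho\|g_k\|$;

(ii) $0\le a_k\le\sqrt{P_k}$ and $P_k\le2V_k$;

(iii) if iteration $k$ is successful, then $a_k\ge\frac78\Delta_k$.

**Proof.** The first part of (i) is the subgradient inequality at $x^*$. For the second, take $w=x^*+\rho g_k/\|g_k\|$. Then

$$0>f(w)-f(x_k)\ge g_k^T(w-x_k)=\rho\|g_k\|-g_k^Te_k .$$

The Cauchy–Schwarz inequality gives $a_k\le\|e_k\|_k\le\sqrt{P_k}$. Hence

$$\tfrac12\Delta_ka_k\le\tfrac12a_k^2+\tfrac18\Delta_k^2\le\tfrac12P_k+\tfrac18\Delta_k^2,$$

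which proves (ii). Finally,

$$g_k^Te_k\ge f(x_k)-f^*\ge f(x_k)-f(x_{k+1})\ge-g_{k+1}^Td_k=r_k\Delta_k\|g_k\|_k^* .$$

At a successful iteration $r_k>7/8$, which gives (iii). □

**Lemma 3.2** Suppose that A1–A3 hold and that $f(x_k)$ and $f(x_{k+1})$ both exceed $F(\rho)$.

(i) If iteration $k$ is successful, then $V_{k+1}\le V_k-\frac14\Delta_k^2$.

(ii) If it is unsuccessful and

$$\Delta_k\ge16\kappa\sqrt{P_k}, \tag{3.2}$$

then $E_k[V_{k+1}]\le V_k+\frac54\Delta_k^2$.

**Proof.** Write $\Delta=\Delta_k$ and $a=a_k$. Since $B_kd_k=-\Delta\hat g_k$,

$$\|e_{k+1}\|_k^2=\|e_k\|_k^2-2\Delta a+\Delta^2. \tag{3.3}$$

In case (i) the matrix and the radius do not change, and $a_{k+1}\ge0$. By Lemma 3.1(iii),

$$V_{k+1}\le V_k-\tfrac32\Delta a+\Delta^2\le V_k-\tfrac5{16}\Delta^2 .$$

In case (ii) put

$$b=\hat h_k^Te_{k+1}\ge0,\qquad S=e_{k+1}e_{k+1}^T+\frac{\rho^2}{n}I .$$

The matrix $S\succeq0$ is known before $B_{k+1}$ is chosen, and $P_{k+1}=\operatorname{tr}(B_{k+1}S)$. We have $\hat g_k^Te_{k+1}=a-\Delta$. Lemma 3.1(i), applied at $x_k$ and $x_{k+1}$, gives $\rho\|\hat g_k\|\le a$ and $\rho\|\hat h_k\|\le b$. Therefore

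$$\operatorname{tr}(G_kS)\le(a-\Delta)^2+b^2+\frac{a^2+b^2}{n}\le2a^2+2b^2+\Delta^2 .$$

Now $a\le\sqrt{P_k}$ and $b\le\|e_{k+1}\|_k\le\sqrt{P_k}+\Delta$. By (3.2) and $\kappa\le1/16$, it follows that $2\kappa a\le\Delta/8$ and $2\kappa b\le\Delta/4$. Thus A2 and (3.3) yield

$$E_k[P_{k+1}]\le P_k-\tfrac{15}8\Delta a+\tfrac14\Delta b+\tfrac{17}{16}\Delta^2. \tag{3.4}$$

If $B_{k+1}\succeq\frac12B_k$, then $\|g_{k+1}\|_{k+1}^*\le\sqrt2\,\|g_{k+1}\|_k^*$, and so $a_{k+1}\ge b/\sqrt2$. In all cases $a_{k+1}\ge0$. By A3,

$$E_k[a_{k+1}]\ge\frac{3b}{4\sqrt2}\ge\frac b2 .$$

Since $\Delta\le\Delta_{k+1}\le\sqrt2\Delta$, the term in $b$ in (3.4) is cancelled:

$$E_k[V_{k+1}]\le E_k[P_{k+1}]-\tfrac14\Delta b+\tfrac14\Delta^2\le P_k-\tfrac{15}8\Delta a+\tfrac{21}{16}\Delta^2\le V_k+\tfrac{19}{16}\Delta^2 .\qquad\square$$

Condition (3.2) is where the radius must be bounded below. We can now prove linear convergence for deterministic rules.

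**Theorem 3.3** Suppose that A1–A4 hold, $\Delta_{\min}=2R/\sqrt K$ and $c^2=1+2/K$. Then for every $N\ge0$,

$$\min_{k\le N}f(x_k)\le F\big(6Re^{-N/(6K)}\big) \tag{3.5}$$

and

$$\min_{k\le N}f(x_k)-f^*\le6e^{-N/(6K)}\big(F(R)-f^*\big). \tag{3.6}$$

**Proof.** Let $\rho=6Re^{-N/(6K)}$. If $\rho>R$, both claims follow from $f(x_0)\le F(R)$. They also hold if the algorithm has stopped, since it stops only at a minimizer. So let $\rho\le R$, and suppose that $f(x_k)>F(\rho)$ for all $k\le N$.

We first show by induction that

$$V_k\le K\Delta_k^2\qquad(k\le N). \tag{3.7}$$

At the start, $V_0\le2R^2+\Delta_0^2/8=(K/2+1/8)\Delta_0^2\le K\Delta_0^2$. If (3.7) holds for some $k<N$, then

$$256\kappa^2P_k\le512\kappa^2K\Delta_k^2\le\Delta_k^2,$$

which is (3.2). By Lemma 3.2, a successful iteration preserves (3.7). An unsuccessful one gives $V_{k+1}\le(K+\frac54)\Delta_k^2\le K\Delta_{k+1}^2$.

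The nonnegative quantity $V_k/\Delta_k^2$ is initially at most $K$. It falls by at least $1/4$ at each successful iteration and rises by at most $5/4$ at each unsuccessful one. Hence $s_N\le4K+5m_N$. Moreover, A4, (3.1) and (3.7) give

$$\rho^2e^{4m_N/K}\le P_N\le2K\Delta_N^2=8R^2(1+2/K)^{m_N}\le8R^2e^{2m_N/K}.$$

Thus $m_N\le\frac K2\ln(8R^2/\rho^2)$. Since $e^{2/3}\sqrt8<6$,

$$N=s_N+m_N\le4K+3K\ln\frac{8R^2}{\rho^2}<6K\ln\frac{6R}{\rho}=N .$$

This contradiction proves (3.5), and (3.6) follows from (2.1). □

For random rules, the induction is replaced by a supermartingale argument.

**Proposition 3.4** Let $M\ge1$ be an integer and $0<\rho\le R$. Suppose that A1–A3 hold with $\kappa\le1/(64\sqrt M)$, and that $\Delta_{\min}=2R/\sqrt M$ and $c=1$. Let $T$ be the first $k$ such that $f(x_k)\le F(\rho)$ or $m_k=M$. Then, with probability at least $3/4$, we have $T\le33M$ and

$$s_k\le32M,\quad P_k\le64R^2\qquad\text{for all }k\le T\text{ with }f(x_k)>F(\rho). \tag{3.8}$$

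**Proof.** Write $\Delta=\Delta_{\min}$. For $k\le T$ put $Y_k=0$ if $f(x_k)\le F(\rho)$, and otherwise

$$Y_k=\frac{V_k}{\Delta^2}+\frac{s_k}4+\frac54(M-m_k).$$

All three terms are nonnegative, and $Y_0\le\frac M2+\frac18+\frac54M\le2M$. If $f(x_k)>F(\rho)$ and $Y_k\le8M$, then

$$s_k\le32M,\qquad P_k\le2V_k\le16M\Delta^2=64R^2,$$

and so (3.2) holds.

Let $T'$ be the smaller of $T$ and the first $k$ with $Y_k>8M$. For $k<T'$ we have $k=s_k+m_k<33M$, so $T'\le33M$. By Lemma 3.2, $Y_{\min(k,T')}$ is a nonnegative supermartingale. (When $f(x_{k+1})\le F(\rho)$, the required inequality holds because $Y_{k+1}=0$.) Markov's inequality gives $\Pr(Y_{T'}>8M)\le1/4$. Outside this event $T'=T$, and $Y_k\le8M$ for all $k\le T$. □

## 4 Applications

We apply these results to the updates (1.4) and (1.5), and then to convex composite programming. Put $\chi_k=\|v_k\|_k^*$ and $\hat y_k=y_k/\|y_k\|_k^*$.

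**Lemma 4.1** At an unsuccessful iteration with $g_{k+1}\neq0$, we have $\chi_k\ge1$, and the following hold for $0\le\theta\le2$.

(i) $\hat y_k\hat y_k^T\preceq3\omega^{-2}G_k$.

(ii) $-B_k\preceq C_k\preceq19\,\omega^{-2}\chi_k^2\,G_k$.

(iii) If $\|g_{k+1}\|_k^*\le3\|g_k\|_k^*$, then $C_k\preceq61\,\omega^{-2}G_k$.

(iv) For $0\le\tau\le1$, the matrix $B_k+\tau C_k$ is positive definite and

$$\det(B_k+\tau C_k)\ge\big[(1+2\tau\chi_k^2)(1-\tau)+2\tau^2\big]\det B_k .$$

**Proof.** Drop the index $k$, and put $\gamma=\|g_k\|_k^*$ and $\gamma'=\|g_{k+1}\|_k^*$. The definitions give

$$u=-\hat g,\qquad u^TB^{-1}u=u^TB^{-1}v=1,$$

so $\chi\ge1$ by the Cauchy–Schwarz inequality. Since the iteration is unsuccessful,

$$\Delta\|y\|^*\ge y^Td=(1-r)\Delta\gamma\ge\omega\Delta\gamma. \tag{4.1}$$

Applying the Cauchy–Schwarz inequality to $y=\gamma'\hat h-\gamma\hat g$ gives

$$yy^T\preceq(\gamma^2+\gamma'^2)\,G. \tag{4.2}$$

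By (4.1), $\gamma\le\|y\|^*/\omega$ and $\gamma'\le\gamma+\|y\|^*\le(1+\omega)\|y\|^*/\omega$. As $1+(1+\omega)^2\le3$, (i) follows.

From $0\preceq(v-u)(v-u)^T\preceq2vv^T+2uu^T$ we obtain

$$2vv^T-uu^T\preceq C\preceq6vv^T+3uu^T. \tag{4.3}$$

Here $uu^T\preceq B$, $uu^T\preceq G$ and $vv^T=\chi^2\hat y\hat y^T$. So $-B\preceq C\preceq(18\omega^{-2}\chi^2+3)G$, which implies (ii).

If $\gamma'\le3\gamma$, then (4.1) and (4.2) give $vv^T\preceq yy^T/(\omega\gamma)^2\preceq10\omega^{-2}G$. With (4.3) this implies (iii).

The matrix $B+\tau(2vv^T-uu^T)$ is positive semidefinite. Its determinant divided by $\det B$ equals

$$\det\begin{pmatrix}1+2\tau\chi^2&2\tau\\-\tau&1-\tau\end{pmatrix}=(1+2\tau\chi^2)(1-\tau)+2\tau^2>0 .$$

So it is positive definite, and (iv) follows from the left side of (4.3). □

### 4.1 Relaxed updates

Let

$$K=1.2\cdot10^7\,\omega^{-4}n^2,\qquad t=8n/K .$$

At every unsuccessful iteration use either

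$$B_{k+1}=B_k+\tau_kC_k,\qquad\tau_k=t/\chi_k^2, \tag{4.4}$$

or Shor's update (1.5) with $\alpha^2=1+t$. The update (4.4) satisfies

$$\lambda_kB_{k+1}d_k=\tau_ky_k+(1-\tau_k)\lambda_kB_kd_k,$$

which is a damped secant equation in the sense of Powell [22].

**Theorem 4.2** Suppose that A1 holds. Run Algorithm VTR with one of these rules, $\Delta_{\min}=2R/\sqrt K$ and $c^2=1+2/K$. Then, for every choice of subgradients and every $N$,

$$\min_{k\le N}f(x_k)-f^*\le6e^{-N/(6K)}\big(F(R)-f^*\big).$$

In particular, for fixed $\omega$ and $0<\varepsilon\le1$, the error is at most $\varepsilon(F(R)-f^*)$ after $O(n^2\ln(6/\varepsilon))$ iterations.

**Proof.** We check the assumptions of Theorem 3.3. By Lemma 4.1(i) and (ii), both rules satisfy the inequality in A2 with $\kappa=19t/\omega^2$. For this value,

$$512\kappa^2K=\frac{512\cdot152^2\,n^2}{\omega^4K}<1,$$

and in particular $\kappa\le1/16$. Since $\tau_k\le t\le1/2$, Lemma 4.1(ii) gives A3 for (4.4). For (1.5), A3 is obvious.

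By Lemma 4.1(iv), the rule (4.4) multiplies the determinant by at least

$$(1+2t)(1-\tau_k)+2\tau_k^2=1+t+(t-\tau_k)(1-2\tau_k)\ge1+t .$$

The rule (1.5) multiplies it by exactly $1+t$. As $1+t\ge e^{t/2}=e^{4n/K}$, A4 holds. □

If no bound $R$ is known, one can restart from $x_0$, using $R=\exp(2^j)$ and $\lceil12K2^j\rceil$ iterations in run $j$. Once $\exp(2^j)\ge\|x_0-x^*\|$, (3.5) shows that run $j$ reaches a value at most $F(6\exp(-2^j))$. The best value therefore still converges linearly in the total number of iterations.

### 4.2 Full updates

Now let $\omega=1/100$ and $c=1$, so that the radius is constant. We consider two rules, each with a constant $\kappa_1$.

**Rule B** (BFGS, DFP, SR1). An unsuccessful iteration is *eligible* if $\|g_{k+1}\|_k^*\le3\|g_k\|_k^*$. The update is $B_{k+1}=B_k+C_k$, and $\kappa_1=61/\omega^2$.

**Rule S** (Shor). Every unsuccessful iteration is eligible. The update is (1.5) with a fixed $\alpha\ge\sqrt2$, and $\kappa_1=3(\alpha^2-1)/\omega^2$.

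At each eligible iteration the update is made with probability $p$, independently of the past. In all other cases $B_{k+1}=B_k$.

**Theorem 4.3** Suppose that A1 holds, $f$ is $L$-Lipschitzian on $R^n$, and $0<\varepsilon\le LR$. Put $\Lambda=2n\ln(8LR/\varepsilon)$ and

$$M=\big\lceil(1024\,\kappa_1\Lambda^2)^2\big\rceil\ \text{ for Rule B},\qquad M=\big\lceil(256\,\kappa_1\Lambda)^2\big\rceil\ \text{ for Rule S}.$$

Run Algorithm VTR with $\Delta_{\min}=2R/\sqrt M$ and $p=1/(64\kappa_1\sqrt M)$. With probability at least $1/2$, it produces an iterate with $f(x_k)\le f^*+\varepsilon$ within $33M$ iterations, using at most $2\Lambda$ matrix updates.

The iteration bound is $O(n^4\ln^4(8LR/\varepsilon))$ for Rule B, and $O(n^2\ln^2(8LR/\varepsilon))$ for Rule S with fixed $\alpha$.

**Proof.** By Lemma 4.1(iii) and (i), A2 holds with $\kappa=p\kappa_1=1/(64\sqrt M)$. Assumption A3 holds because $p\le1/4$. Put

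$$\rho=\varepsilon/L,\qquad A=64R^2/\rho^2 .$$

Then $F(\rho)\le f^*+\varepsilon$, $A\ge64$ and $\Lambda=n\ln A>4$. Let $\mathcal E$ be the event in Proposition 3.4, so that $\Pr(\mathcal E)\ge3/4$.

*Step 1: there are few updates.* Each update at least doubles the determinant. For Rule B this is Lemma 4.1(iv) with $\tau=1$, and for Rule S the factor is $\alpha^2$. On $\mathcal E$, every $k\le T$ with $f(x_k)>f^*+\varepsilon$ satisfies, by (3.8) and (3.1),

$$\|e_k\|_k\le8R,\qquad\operatorname{tr}B_k\le nA,\qquad1\le\det B_k\le A^n. \tag{4.5}$$

Such a matrix $B_k$ results from at most $\Lambda/\ln2<2\Lambda$ updates.

Let $\mathcal F$ be the event that $\mathcal E$ occurs and $f(x_k)>f^*+\varepsilon$ for all $k\le T$. On $\mathcal E\setminus\mathcal F$ the conclusion holds, since the first $\varepsilon$-optimal iterate is either $x_0$ or is computed from a matrix satisfying (4.5). It remains to show that $\Pr(\mathcal F)\le1/4$. On $\mathcal F$ we have $m_T=M$ and $s_T\le32M$, and (4.5) holds for all $k\le T$.

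*Step 2: on $\mathcal F$, many iterations are eligible.* Let $J$ be the number of eligible iterations before $T$. For Rule S, $J=M$. For Rule B we claim that

$$J\ge M/(4\Lambda). \tag{4.6}$$

Let $k\le T$. If $n\ge2$, then by (4.5) the product of the $n-1$ largest eigenvalues of $B_k$ is at most

$$\Big(\frac{nA}{n-1}\Big)^{n-1}\le eA^{n-1}\le A^n .$$

Since $\det B_k\ge1$, we get $B_k\succeq A^{-n}I$, and this also holds for $n=1$. Hence $\|g_k\|_k^*\le LA^{n/2}$. In the other direction, $\varepsilon<g_k^Te_k\le8R\|g_k\|_k^*$, so $\|g_k\|_k^*\ge LA^{-1/2}$. The numbers $z_k=\ln\|g_k\|_k^*$, $k\le T$, therefore lie in an interval of length at most $\Lambda$.

We bound the increments $z_{k+1}-z_k$ for $k<T$.

- At a successful iteration the matrix is unchanged, and $\Delta_k\|g_{k+1}\|_k^*\ge-g_{k+1}^Td_k=r_k\Delta_k\|g_k\|_k^*$. The increment is at least $\ln0.99\ge-1/99$.
- At an unsuccessful iteration that is not eligible, the matrix is unchanged and the increment exceeds $\ln3>1$.
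- At an eligible iteration the increment is at least $-\Lambda$.

Summing,

$$\Lambda\ge z_T-z_0\ge-\frac{32M}{99}+(M-J)-J\Lambda .$$

Since $M\ge6\Lambda$, this gives $2\Lambda J\ge(1+\Lambda)J\ge\frac23M-\Lambda\ge\frac12M$, which is (4.6).

*Step 3: the two counts are unlikely to hold together.* Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with mean $p$, where $\xi_j$ decides the $j$th eligible iteration. Put $J_0=\lceil M/(4\Lambda)\rceil$ for Rule B and $J_0=M$ for Rule S. Let $X=\xi_1+\dots+\xi_{J_0}$. By Steps 1 and 2, $\mathcal F$ implies $X\le2\Lambda$.

For both rules, the choices of $M$ and $p$ give $E[X]=pJ_0\ge4\Lambda$. The variance of $X$ is at most $E[X]$, so Chebyshev's inequality yields

$$\Pr(\mathcal F)\le\Pr\big(X\le\tfrac12E[X]\big)\le\frac4{E[X]}\le\frac1\Lambda<\frac14 .\qquad\square$$

The best of $j$ independent runs is $\varepsilon$-optimal with probability at least $1-2^{-j}$. With $p=0$ the algorithm would be the subgradient method with step length $2R/\sqrt M$, whose error can remain of order $LR/\sqrt M$ even for $f(x)=L|x|$. The polylogarithmic dependence on $1/\varepsilon$ is thus due to the secant updates.

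### 4.3 Convex composite programming

The problem $\min h(q(x))$, with $h$ convex and $q$ smooth, is the application treated in [1]. If $h$ and $\nabla q$ are Lipschitzian, then $h\circ q+\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$ [23]. The standard proximal point argument then extends Theorem 4.2 to this nonconvex class.

**Corollary 4.4** Let $f$ be $L$-Lipschitzian and bounded below, and let $f+\frac\mu2\|\cdot\|^2$ be convex, where $\mu>0$. Let $0<\varepsilon\le L$. Then at most

$$1+16\mu\big(f(x_0)-\inf f\big)/\varepsilon^2$$

runs of the algorithm of Theorem 4.2, each of $\lceil12K\ln(12L/\varepsilon)\rceil$ iterations, yield a point within distance $\varepsilon/(2\mu)$ of a point at which $f$ has a Clarke subgradient of norm at most $\varepsilon$.

**Proof.** Start with $z=x_0$. The function $f_z=f+\mu\|\cdot-z\|^2$ is $\mu$-strongly convex, and its minimizer $\hat z$ satisfies $2\mu(z-\hat z)\in\partial f(\hat z)$. So A1 holds for $f_z$ and the starting point $z$, with $R=L/(2\mu)$. On the ball of radius $R$ about $\hat z$,

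$$f_z-f_z(\hat z)\le LR+4\mu R^2=\frac{3L^2}{2\mu}.$$

By Theorem 4.2, one run returns $z'$ with $f_z(z')\le f_z(\hat z)+\eta$, where $\eta=\varepsilon^2/(16\mu)$.

If $f_z(z')\le f(z)-\eta$, replace $z$ by $z'$ and repeat. This lowers $f$ by at least $\eta$, so it happens at most $(f(x_0)-\inf f)/\eta$ times. Otherwise

$$\tfrac\mu2\|z-\hat z\|^2\le f_z(z)-f_z(\hat z)<2\eta,$$

so $2\mu\|z-\hat z\|<\varepsilon$, and $z$ is the required point. □
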